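# Certifying Interventional Agreement with One Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional Separation Selection (ISS), due to Khanzadeh et al. (2026), tests a system with interventions on which its candidate causal models disagree. Their main theorem says that, if the true model is a candidate, the procedure terminates and every remaining candidate is correct on all interventions up to a reported cost. This note proves the whole theorem in one paragraph, with no auxiliary lemma. The proof rests on one equivalence: a query separates the candidates exactly when running it would delete one of them. One direction gives termination. The other gives the certificate, whether or not the budget ran out. The same reasoning determines exactly which radii can be certified and extends to continuous variables. The underlying principle is classical in version-space learning, and the contribution is a shorter derivation of the cost-bounded theorem.

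## 1 Introduction

Observations often leave several causal models in contention. Experiments can eliminate some of them, but there are usually too many possible experiments to run them all. An experimenter therefore needs to know when the outcomes of the remaining ones are already settled.

Theorem 2 of Khanzadeh et al. (2026) gives such a guarantee for ISS. Its proof is already short. It argues separately for termination, for the certificate when the requested radius is reached, and for the certificate when the budget runs out. The last two arguments pass through a margin proposition about pairs of models, which in turn cites a property of structural equations. This suggests a question:

> *Do termination and the two certificates need separate arguments?*

They do not. Apply the elimination step, in thought, to every admissible query, including those never run. The queries that would change the candidate set are exactly the separating ones. So each executed query makes progress, and each query cheaper than the cheapest separating one is already answered correctly by all survivors.

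**Contributions.** The main result is a proof of all four parts of the soundness theorem (Theorem 1 below), for every query rule and every budget. It uses no pairwise separation costs, no margin proposition and no separate budget argument. Corollary 1 identifies the exact range of certifiable radii. Proposition 1 gives the continuous certificate under a slightly weaker hypothesis, which includes the exact case.

## 2 Related Work

**The original proof.** The framework, the algorithm and the theorem belong to Khanzadeh et al. (2026), and theirs is the only earlier proof of this statement that I know. The observations that the truth survives and that the stopping test is observable are the same here as there. The change is in the proofs of termination and correctness.

**Version spaces and disagreement.** Keeping all hypotheses consistent with the evidence goes back to Mitchell (1982). Cohn et al. (1994) request a label only where these hypotheses disagree, since any other label can be inferred; see also Hanneke (2012). The closest argument is the analysis of the enumeration algorithm of Li et al. (2008): a unanimous prediction is correct, and a disagreement eliminates a hypothesis, so a finite class $H$ causes at most $|H|-1$ abstentions. El-Yaniv and Wiener (2010) show that predicting only under unanimity is error-free and has optimal coverage. Equivalence (1) below is this classical principle, and Corollary 1 is a cost-indexed analogue of that optimality. None of these results is invoked in the proofs.

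**Distinguishing inputs and costly tests.** Jha et al. (2010) synthesize a program by querying inputs that distinguish consistent candidates until none is left. Golovin et al. (2010) choose costly tests until the survivors lie in one equivalence class. Both stop for the same kind of reason as ISS. The theorem considered here also covers a run cut short by its budget.

## 3 Interventional Risk and the Selection Loop

**Perspectives and queries.** The setting is that of Khanzadeh et al. (2026). A *perspective* $P=(M,u)$ consists of an acyclic structural causal model on Boolean variables $X_1,\dots,X_n$ and a value $u$ of its exogenous variables. Its equations have a unique solution $x(P)$. A *query* $q=(\mathrm{do}(X_S=a_S),T)$ replaces the equations for $X_S$ by the constants $a_S$. The *answer* $A_P(q)$ is the restriction of the new solution to the coordinates in $T$. The true perspective is $P^\star=(M^\star,u^\star)$, and $x^{\mathrm{obs}}=x(P^\star)$.

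**Cost and risk.** Fix a family $\mathcal Q$ of admissible queries and positive weights $w_1,\dots,w_n$ with minimum $w_{\min}$. Put
$$
c(q)=\sum_{j\in S}w_j\,\mathbf 1[a_j\ne x^{\mathrm{obs}}_j],
\qquad
\mathcal Q_r=\{q\in\mathcal Q:0<c(q)\le r\}.
$$
Write $P\equiv^rP'$ if $P$ and $P'$ give the same answers on $\mathcal Q_r$. When $\mathcal Q_r\neq\emptyset$, the *risk* $\mathrm{Risk}_r(P)$ is the fraction of $q\in\mathcal Q_r$ with $A_P(q)\ne A_{P^\star}(q)$.

**Definition 1 (Separation).** A query *separates* a set $V$ of perspectives if the members of $V$ do not all give it the same answer. Let $\kappa(V)$ be the least cost of a query in $\mathcal Q$ that separates $V$, or $\infty$ if there is none.

The original definition minimizes first over queries and then over pairs. It gives the same number, since both definitions minimize $c(q)$ over all $q\in\mathcal Q$ and $P,P'\in V$ with $A_P(q)\ne A_{P'}(q)$.

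**The loop.** Let $V_0$ be the finite set of candidates retained from the observational data. How they were fitted plays no role. The learner also has a radius $R<\infty$, a budget $B$, and the verified values $u^\star_E$ of a possibly empty set $E$ of exogenous variables.

> **Algorithm 1** (ISS; Khanzadeh et al., 2026)
>
> 1. Set $V\leftarrow\{P=(M,u)\in V_0: x(P)=x^{\mathrm{obs}},\ u_E=u^\star_E\}$ and $s\leftarrow0$.
> 2. While $\kappa(V)\le R$ and $s+\kappa(V)\le B$, repeat lines 3 and 4.
> 3. Choose $q\in\mathcal Q_R$ that separates $V$ and has $c(q)\le B-s$.
> 4. Observe $y=A_{P^\star}(q)$. Set $V\leftarrow\{P\in V:A_P(q)=y\}$ and $s\leftarrow s+c(q)$.
> 5. If $V=\emptyset$, return $s$ and "refuted". Otherwise return $s$, any member of $V$, and the radius
> $$\rho=\begin{cases}R&\text{if }\kappa(V)>R\quad\text{(radius exit)},\\ \kappa(V)-w_{\min}&\text{otherwise}\quad\text{(budget exit)}.\end{cases}$$

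Line 3 always has a legal choice (Appendix A.2).

## 4 The Certificate, and Making It Short

**Theorem 1 (Soundness; Theorem 2 of Khanzadeh et al., 2026).** *Suppose $P^\star\in V_0$. However the queries in line 3 are chosen:*

- *(a) $P^\star$ belongs to $V$ throughout the run.*
- *(b) Each iteration makes $V$ strictly smaller, and the run uses at most $|V_0|-1$ interventions.*
- *(c) At either exit, every $\hat P\in V$ satisfies $\hat P\equiv^\rho P^\star$, and $\mathrm{Risk}_r(\hat P)=0$ for every $r\le\rho$ at which the risk is defined.*
- *(d) The test $\kappa(V)>R$ and the radius $\rho$ are determined by $V$, and so is the budget test once the learner's own spending $s$ is given. The certificate can thus be checked without knowledge of $P^\star$.*

All proofs are in Appendix A. For any $q\in\mathcal Q$, let
$$
V[q]=\{P\in V:A_P(q)=A_{P^\star}(q)\}
$$
be the set that line 4 would produce if $q$ were run. The proof of Theorem 1 reads the equivalence
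$$
q\text{ separates }V\iff V[q]\ne V \tag{1}
$$
once in each direction.

**What is removed.** The table compares the two proofs. Its proposition numbers refer to the original paper.

| Step | Original proof | This proof |
|---|---|---|
| Termination | Choose a separated pair and show that one member is wrong | Forward direction of (1) |
| Radius exit | Unfold $\kappa$ into pairwise costs, then apply Proposition 1 | Reverse direction of (1) |
| Budget exit | Bound each survivor's separation cost from $P^\star$, apply Proposition 1, then repeat the previous argument | Covered by the same sentence as the radius exit |
| Auxiliary results | Proposition 1, whose proof uses Proposition 6(c) | None |

These propositions are not reproved inside the new argument. The positive-risk half of the margin proposition, which needs the structural equations, is irrelevant to soundness. The zero-risk half is not needed either, because $V[q]=V$ already says that every survivor is right about $q$.

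**Which radii can be certified?** The proof uses only one property of $\rho$, namely $\rho<\kappa(V)$. This condition is also necessary.

**Corollary 1 (Exact range).** *Suppose $P^\star\in V_0$, and let $V$ be the set of survivors at any point of the run. For real $r$, all members of $V$ are $\equiv^r$-equivalent to $P^\star$ if and only if $r<\kappa(V)$.*

Subtracting $w_{\min}$ can therefore lose information. For example, take roots $X_1,X_2$, both observed at $0$, and two candidates with equations $X_3=0$ and $X_3=X_2$. Let $w=(2,3,3)$, and admit only $\mathrm{do}(X_1=1)$ and $\mathrm{do}(X_2=1)$, each with target $X_3$. Then $\kappa(V)=3$. With $R=3$ and $B=0$, the algorithm reports $\rho=1$, which covers no query. Corollary 1 certifies $\mathrm{do}(X_1=1)$, of cost $2$.

**Continuous variables.** Now allow real vectors as answers, any nonnegative cost, and an infinite $V_0$. Measure distances in $\|\cdot\|_\infty$ and fix $\varepsilon,\eta\ge0$. A query *$\varepsilon$-separates* $V$ if two members give answers more than $\varepsilon$ apart. Let $\kappa^\varepsilon(V)$ be the infimum of the costs of such queries in $\mathcal Q$. Use these notions in lines 2 and 3, and let line 4 keep the candidates whose answers are within $\eta$ of the observation $y$.

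**Proposition 1 (Certificate with tolerance).** *Suppose $P^\star\in V_0$ and each observation is within $\eta$ of the true answer. Then $P^\star$ always survives, and every survivor is within $\varepsilon$ of $P^\star$ on each $q\in\mathcal Q$ with $c(q)<\kappa^\varepsilon(V)$. In particular, this holds on all of $\mathcal Q_R$ when $\kappa^\varepsilon(V)>R$. If $2\eta\le\varepsilon$, at most $\min\{|V_0|-1,\,|\mathcal Q_R|\}$ queries are run.*

This contains Proposition 4 of Khanzadeh et al. (2026), which obtains the bound $|\mathcal Q_R|$ under $2\eta<\varepsilon$. The argument that no query is repeated is theirs. Allowing equality admits $\eta=\varepsilon=0$, so one statement covers both exact and approximate answers.

## 5 Discussion and Conclusion

When the truth is a candidate, $\kappa(V)$ is the price of the cheapest experiment that would change $V$. Termination follows because ISS runs only experiments that change $V$. The certificate follows because cheaper experiments would change nothing. The causal structure is needed only to show that free queries never separate, a fact used for the availability of line 3 and for the converse in Corollary 1.

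**Limitations.** The original proof was elementary, so the saving is small in absolute terms. Compared with the classical cost-free argument of Li et al. (2008), this proof contains no new principle, and I do not claim to shorten that argument. What it shows is that costs, risk and the budget exit add only the inequality $\rho<\kappa(V)$. The observational floor, the cost bounds and the noisy-mechanism theorem of the original paper are separate results and are not treated here.

**AI use statement.** This note was written by an AI system. Its proofs have not been machine-checked.

## References

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

D. Galles and J. Pearl. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3(1):151–182, 1998.

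D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Advances in Neural Information Processing Systems*, 2010. arXiv:1010.3091.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13, 2012. arXiv:1108.1766.

S. Jha, S. Gulwani, S. A. Seshia, and A. Tiwari. Oracle-guided component-based program synthesis. In *International Conference on Software Engineering*, pp. 215–224, 2010.

S. Khanzadeh, D. Platnick, M. Alirezaie, and H. Rahnama. Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247, 2026.

L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. In *International Conference on Machine Learning*, pp. 568–575, 2008.

T. M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.

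## A Proofs

### A.1 Proof of Theorem 1

Lines 1 and 4 discard a candidate only for differing from $P^\star$, which gives (a). Hence the members of $V$ all give the same answer to $q$ exactly when they all give the answer of $P^\star$. This is (1). Every executed query separates $V$, so by (1) it deletes at least one of the $|V_0|-1$ candidates other than $P^\star$, which gives (b). At either exit $\rho<\kappa(V)$, so for $r\le\rho$ no $q\in\mathcal Q_r$ separates $V$. By (1), $V[q]=V$ for each such $q$: every survivor answers it as $P^\star$ does, which gives (c). Finally, Definition 1 computes $\kappa(V)$ from the known costs and the survivors' own answers, which gives (d). $\square$

### A.2 Proof that line 3 has a legal choice

Theorem 1 presupposes a rule for line 3. For completeness, here is why one exists.

A query of cost zero sets variables only to their observed values. For every $P\in V$, the state $x^{\mathrm{obs}}=x(P)$ therefore still solves the modified equations, and by acyclicity it is their only solution. So no query of cost zero separates $V$. This is the composition property of Galles and Pearl (1998), argued as in Proposition 6(c) of Khanzadeh et al. (2026).

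When the guard in line 2 holds, a cheapest separating query thus satisfies $0<c(q)=\kappa(V)\le\min\{R,B-s\}$, and it is a legal choice. $\square$

### A.3 Proof of Corollary 1

All survivors agree with $P^\star$ on $\mathcal Q_r$ if and only if $V[q]=V$ for every $q\in\mathcal Q_r$. By (1), this holds if and only if no query in $\mathcal Q_r$ separates $V$. Separating queries have positive cost by A.2, so the last condition says that $r<\kappa(V)$. $\square$

### A.4 Proof of Proposition 1

The truth passes line 1, and the bound on the observation error says that it passes every update. A query with $c(q)<\kappa^\varepsilon(V)$ does not $\varepsilon$-separate $V$, so on it every survivor is within $\varepsilon$ of the survivor $P^\star$.

Suppose $2\eta\le\varepsilon$. After $q$ is run, the survivors' answers to it lie within $\eta$ of $y$, and hence within $\varepsilon$ of one another. Thus $q$ $\varepsilon$-separated the old set $V$ but $\varepsilon$-separates no subset of the new one. It follows that a candidate other than $P^\star$ was deleted and that $q$ is never chosen again. These two facts give the bounds $|V_0|-1$ and $|\mathcal Q_R|$. $\square$
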